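# A Short Proof and a Correction of Mid-Point Optimality for Interval-Identified Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the theorem of Song (2014) that the mid-point of efficient bound estimators is a local asymptotic minimax regret decision under the loss $|x|^\alpha$, $1\le\alpha\le2$. It gives a short proof, based on two-point tests and concavity, when $\alpha=2$ or when the two bounds have equal efficient variances. The stated range cannot be proved in full: for every other pair of exponent and covariance matrix, a normal location model is a counterexample. Among regular decisions, the same short proof establishes optimality for all $\alpha\in[1,2]$ without the variance restriction.

**Key words and Phrases:** Interval Identification, Minimax Regret, Local Asymptotic Normality, Ziv–Zakai Bound.

**JEL Classifications:** C13, C14, C44.

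## 1 Introduction

When data identify only an interval and a single number must be reported, the center of the estimated interval is the natural report. Song (2014) gave this practice a decision-theoretic basis in two theorems.[^1] The first bounds the asymptotic maximal regret of every decision from below. The second says that the mid-point of efficient bound estimators attains the bound. The proofs develop a conditional convolution theorem, take vague limits of possibly deficient distributions, and draw on results about volumes of convex bodies.

This paper replaces those arguments by two elementary lemmas, both proved in full. The lower bound comes from adding the error probabilities of two-point tests along a finite grid. The upper bound comes from the concavity of $x\mapsto x^{\alpha/2}$. No convolution theorem, local asymptotic minimax theorem, representation theorem or Anderson-type lemma is invoked.

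The theorem also needs a correction. Let $\sigma_U^2$ and $\sigma_L^2$ be the efficient variances of the bounds. **The lower bound is false as stated when $\alpha<2$ and $\sigma_U\ne\sigma_L$.** Example 1 exhibits a decision whose maximal regret is exactly half of that bound. This paper proves the bound under the original assumptions for every other pair of exponent and covariance matrix, and gives a counterexample for each excluded pair. For regular decisions, it proves the bound over the whole original range.

The ingredients have a long history. Summing testing errors to bound estimation error is the method of Ziv and Zakai (1969), refined by Bellini and Tartara (1974) and Chazan, Zakai and Ziv (1975). Jeong, Dytso and Cardone (2024) study its sharpness under Gaussian noise. The grid version used here yields a form of the classical bound of Hájek (1972). For quadratic loss, Gassiat and Stoltz (2024) give another elementary route to that bound. The inequality behind attainment is the symmetric case of the moment inequality of von Bahr and Esseen (1965). The counterexample accepts a small bias in return for precision near a submodel, an idea familiar from Bickel (1984).

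The framework is Song's, as is the device of holding the interval length fixed, which Hirano and Porter (2009) use in a related form. Montiel Olea, Qiu and Stoye (2026) apply similar shrinking-interval asymptotics to treatment choice. I know of no other proof of Song's theorem and of no earlier correction.

[^1]: Theorem and equation numbers attributed to Song refer to the manuscript dated January 31, 2013. I have not compared it with the journal text.

## 2 Bounds, Loss, and Regret

The data have distribution $P_{n,h}$, where $h$ ranges over a linear tangent space $H$. The object of interest lies in $[\theta_{L,n}(h),\theta_{U,n}(h)]$. Write $\theta_{B,n}=(\theta_{U,n},\theta_{L,n})^\top$. The experiments are locally asymptotically normal and the bounds are differentiable. These are Song's Assumptions A1 and A2, restated in Appendix A.

A decision $\hat d$ is any real measurable function of the data. Define the scaled center, half-length and error by

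$$m_n(h)=\sqrt n\,\frac{\theta_{U,n}(h)+\theta_{L,n}(h)}2,\quad t_n(h)=\sqrt n\,\frac{\theta_{U,n}(h)-\theta_{L,n}(h)}2,\quad e_n(h)=\sqrt n\,\hat d-m_n(h).$$

Under the loss $L(x)=|x|^\alpha$, $\alpha\in[1,2]$, the identifiable maximal risk is

$$\rho_h(\hat d)=\sup_{|s|\le t_n(h)}\mathbf E_h|e_n(h)-s|^\alpha .$$

Let $t=t_n(h)\ge0$. Convexity gives $(|x-t|^\alpha+|x+t|^\alpha)/2\ge t^\alpha$. Hence the smallest value of $\rho_h$ is $t^\alpha$, attained by reporting the true center. The maximal regret is therefore

$$\mathcal R_n(\hat d)=\sup_{h:\,t_n(h)\ge0}\{\rho_h(\hat d)-t_n(h)^\alpha\}.$$

Song's criterion $\tilde{\mathcal R}_n^\varepsilon$ also admits $h$ with $-\varepsilon/2\le t_n(h)<0$. There the interval is empty, and regret is zero by the convention that an empty supremum is zero. Thus $\tilde{\mathcal R}_n^\varepsilon=\mathcal R_n$ for all $\varepsilon>0$.[^2]

Let $Z=(Z_U,Z_L)^\top\sim N(0,\Sigma)$, where $\Sigma$ is the efficient covariance matrix of the bounds. It has diagonal $(\sigma_U^2,\sigma_L^2)$ and may be singular. Put

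$$W=\frac{Z_U+Z_L}2,\qquad V=\frac{Z_U-Z_L}2,$$

$$\sigma^2=\operatorname{Var}(W),\qquad \sigma_\Delta^2=4\operatorname{Var}(V),\qquad \kappa=\operatorname{Cov}(W,V)=\frac{\sigma_U^2-\sigma_L^2}4 .$$

Throughout, $\xi$ is a standard normal variable and $\Phi$ is its distribution function.

[^2]: Theorems 1–3 also hold if crossed bounds are read as the interval between them. The lower bounds are then immediate. The upper bounds follow with $|t|$ as the half-length, because the normal-model regrets in their proofs are even in $t$.

## 3 Minimax Regret of the Mid-Point Decision

### 3.1 Overview and Examples

The analysis uses Song's near identification condition.

**Assumption 1:** $\Delta_0\equiv\lim_{n\to\infty}2t_n(0)$ exists in $[0,\infty)$.

Two inequalities reduce regret to ordinary estimation risk. Suppose that $t_n(h)\ge0$. Taking $s=0$ gives

$$\mathcal R_n(\hat d)\ge\mathbf E_h|e_n(h)|^\alpha-t_n(h)^\alpha. \tag{1}$$

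When $\alpha=2$, averaging over $s=\pm t_n(h)$ gives

$$\mathcal R_n(\hat d)\ge\mathbf E_h\,e_n(h)^2. \tag{2}$$

We apply these along a long segment in the direction in which the center is hardest to estimate. Inequality (2) applies at every interval length, so any such segment can be used once it is shifted to where the bounds are ordered. Inequality (1) is useful only if the interval stays short along the segment. This can be arranged when $\kappa=0$, because the hardest direction then leaves the length unchanged. The next example shows that some restriction is needed.

**Example 1 (A Known Lower Bound):** Let $Y_1,\dots,Y_n$ be i.i.d. $N(\mu,1)$ with $\mu=h/\sqrt n$, $h\in\mathbf R$. Let $[\theta_L,\theta_U]=[0,\mu]$ and $\alpha=1$. Assumptions 1, A1 and A2 hold, $\sigma_\Delta=1$, and Song's lower bound is $\mathbf E|W|=\mathbf E|\xi|/2$.

Take $\hat d=\bar Y^+/2$, so that $\sqrt n\,\hat d$ is distributed as $T=(h+\xi)^+/2$. For $h\ge0$, the risks at the two endpoints are

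$$\mathbf ET=\frac h2+\frac12\mathbf E(\xi-h)^+,\qquad \mathbf E|T-h|=h-\mathbf ET+2\mathbf E(T-h)^+=\frac h2+\frac12\mathbf E(\xi-h)^+ .$$

By convexity, no interior point has larger risk. Subtracting $h/2$ gives, for every $n$,

$$\mathcal R_n(\hat d)=\sup_{h\ge0}\frac12\mathbf E(\xi-h)^+=\frac14\mathbf E|\xi|=\frac12\mathbf E|W|.$$

**Example 2 (Normal Location Model):** Let $\Sigma$ be any $2\times2$ covariance matrix with $\sigma_\Delta>0$. Let $Y_1,\dots,Y_n$ be i.i.d. $N(\mu,I_2)$ with $\mu=h/\sqrt n$, $h\in\mathbf R^2$, and let $\theta_B=\Sigma^{1/2}\mu$. Assumptions 1, A1 and A2 hold, and the efficient covariance matrix is $\Sigma$. The estimator $\tilde\theta_B=\Sigma^{1/2}\bar Y$ satisfies $\sqrt n(\tilde\theta_B-\theta_B)\sim N(0,\Sigma)$ exactly. Theorem 3 uses this model to show that the failure in Example 1 depends neither on a singular $\Sigma$ nor on the choice $\alpha=1$.

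### 3.2 Main Results

Call a sequence of decisions *regular* if there is a probability distribution $Q$ such that $e_n(h)\rightsquigarrow Q$ under $P_{n,h}$ for every $h$ with $\lim_n t_n(h)>0$.

**THEOREM 1:** *Let Assumptions 1, A1 and A2 hold, with $\sigma_\Delta>0$ and $\alpha\in[1,2]$. A sequence of decisions $\hat d$ satisfies*

$$\liminf_{n\to\infty}\mathcal R_n(\hat d)\ge\mathbf E|W|^\alpha$$

*in each of the following cases:* (a) $\alpha=2$; (b) $\sigma_U=\sigma_L$; (c) *$\hat d$ is regular.*

For attainment, let $\tilde d_{1/2}=(\tilde\theta_U+\tilde\theta_L)/2$, where $\tilde\theta_B=(\tilde\theta_U,\tilde\theta_L)^\top$ satisfies Song's uniform efficiency condition.

**Assumption 2:** For each $z\in\mathbf R^2$, $P_{n,h}\{\sqrt n(\tilde\theta_B-\theta_{B,n}(h))\le z\}\to P\{Z\le z\}$ uniformly in $h\in H$.

This condition does not control moments, so the loss is truncated at $M>0$:

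$$\mathcal R_{n,M}(\hat d)=\sup_{h:\,t_n(h)\ge0}\Big\{\sup_{|s|\le t_n(h)}\mathbf E_h\big[|e_n(h)-s|^\alpha\wedge M\big]-\big(t_n(h)^\alpha\wedge M\big)\Big\}.$$

Remark 2 compares this truncation with Song's.

**THEOREM 2:** *Let Assumption 2 hold and let $\alpha\in[1,2]$. For every $\Sigma$ and every $M>0$,*

$$\limsup_{n\to\infty}\mathcal R_{n,M}(\tilde d_{1/2})\le\mathbf E|W|^\alpha .$$

The mid-point is thus optimal among all decisions in cases (a) and (b). It is regular under Assumption 2, so it is always optimal among regular decisions.

To see that (a) and (b) cannot be extended, define

$$\hat d_\eta=\tilde d_{1/2}-\frac{\eta}{\sqrt n}\,f\Big(\sqrt n\,\frac{\tilde\theta_U-\tilde\theta_L}2\Big),\qquad f(v)=\frac{\kappa v}{1+v^2}.$$

**THEOREM 3:** *Let $\alpha\in[1,2)$ and let $\Sigma$ be any covariance matrix with $\sigma_U\ne\sigma_L$. For each sufficiently small $\eta>0$, there is a constant $G_\eta<\mathbf E|W|^\alpha$ such that:*

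(i) *in Example 2, $\mathcal R_n(\hat d_\eta)=G_\eta$ for every $n$;*

(ii) *in every model satisfying Assumption 2 with this $\Sigma$, $\limsup_n\mathcal R_{n,M}(\hat d_\eta)\le G_\eta$ for every $M>0$.*

**REMARKS 1:** The gap in Song's proof of the lower bound is in its last step. There a weight $\tau^*$ is replaced by $1/2$, on the ground that any other weight makes regret diverge with the interval length $r$. But $\tau^*$ is fixed by $\Sigma$, and it equals $1/2$ exactly when $\sigma_U=\sigma_L$. Moreover, the convolution factor $\mathcal M_q$ depends on $r$ through $q=r-\Delta_0$, so it can cancel the drift $(\tau^*-1/2)r$.

**2:** Song's proof of attainment subtracts $t_n(h)^\alpha$ from the truncated risk. The criterion $\mathcal R_{n,M}$ subtracts no more than this, so Theorem 2 implies what is proved there. Song's display (8) instead subtracts the infimum of the truncated risk over all decisions, and under that literal reading attainment is false.

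To see this, take $t_n(h)=K=M^{1/\alpha}$ in Example 2. Someone who knows $h$ can use the data to make $e_n(h)$ uniform on $\{-K,0,K\}$. The truncated risk at $|s|\le K$ is then

$$\{M+|s|^\alpha+(K-|s|)^\alpha\}/3\le 2M/3.$$

The mid-point has truncated maximal risk at least $\mathbf E[|W+K|^\alpha\wedge M]=M(1-o(1))$. The difference diverges as $M\to\infty$.

## 4 Conclusion

The mid-point regret bound holds for all decisions in all models with a given $(\alpha,\Sigma)$ if and only if $\alpha=2$ or $\sigma_U=\sigma_L$. In those cases it follows from a sum of two-point testing inequalities. In the other cases, the mid-point's regret is largest only at point identification, where the estimated length carries information about the error in the estimated center. A small nonlinear adjustment then lowers the maximal regret. This paper does not determine the exact minimax regret in those cases.

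## 5 Appendix

### 5.1 Appendix A: Conditions on the Experiments and the Bounds

The tangent space $H$ is a real inner product space with completion $\bar H$. Let $\Lambda_n(h)$ be the density, with respect to $P_{n,0}$, of the absolutely continuous part of $P_{n,h}$.

**Assumption A1:** Under $P_{n,0}$, the finite-dimensional distributions of $\Lambda_n(\cdot)$ converge to those of $\Lambda(h)=\exp\{\zeta(h)-\|h\|^2/2\}$, where $\zeta$ is a centered Gaussian process with covariance $\langle h,h'\rangle$.

Song works with i.i.d. observations and paths that are differentiable in quadratic mean. In that setting joint convergence is automatic, because

$$\log\Lambda_n(h)=n^{-1/2}\sum_i h(Y_i)-\|h\|^2/2+o_P(1)$$

(van der Vaart (1998), Lemma 25.14).

**Assumption A2:** There are $\dot\theta_U^*,\dot\theta_L^*\in\bar H$ such that $\sqrt n\{\theta_{i,n}(h)-\theta_{i,n}(0)\}\to\langle\dot\theta_i^*,h\rangle$ for $i=U,L$ and each $h\in H$.

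By definition, $\Sigma$ is the Gram matrix of $(\dot\theta_U^*,\dot\theta_L^*)$. Put $m^*=(\dot\theta_U^*+\dot\theta_L^*)/2$ and $t^*=(\dot\theta_U^*-\dot\theta_L^*)/2$. Then $\|m^*\|=\sigma$, $\|t^*\|=\sigma_\Delta/2$ and $\langle m^*,t^*\rangle=\kappa$. Under Assumptions 1 and A2,

$$m_n(h)-m_n(0)\to\langle m^*,h\rangle,\qquad t_n(h)\to t(h)\equiv\Delta_0/2+\langle t^*,h\rangle. \tag{3}$$

### 5.2 Appendix B: Proofs

**Lemma A1:** *Let Assumptions A1 and A2 hold. Take $h_0,g\in H$ with $\|g\|=1$ and $a\equiv\langle m^*,g\rangle>0$. For $J\in\mathbb N$, put $h_j=h_0+2jg/J$, $j=1,\dots,J^2$. Then for every sequence of decisions and every $c>0$,*

$$\liminf_{n\to\infty}\frac1{J^2}\sum_{j=1}^{J^2}P_{n,h_j}\{|e_n(h_j)|>ac\}\ \ge\ \psi_J(c)\equiv2\Big(1-\frac{c+1}J\Big)^+\Phi\Big(-c-\frac1J\Big). \tag{4}$$

*Moreover, the constants $B_J\equiv\int_0^\infty\alpha c^{\alpha-1}\psi_J(c)\,dc$ increase to $\mathbf E|\xi|^\alpha$, and*

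$$\liminf_{n\to\infty}\max_{1\le j\le J^2}\mathbf E_{h_j}|e_n(h_j)|^\alpha\ge a^\alpha B_J. \tag{5}$$

**Proof:** For (4), we may assume that $c+1<J$. Let $k$ be the integer with $c<k/J\le c+1/J$, so that $k/J^2\le(c+1)/J<1$. For $1\le j\le J^2-k$,

$$e_n(h_j)-e_n(h_{j+k})=m_n(h_{j+k})-m_n(h_j)\to2ak/J>2ac .$$

For large $n$, the events $\{e_n(h_j)>ac\}$ and $\{e_n(h_{j+k})<-ac\}$ therefore cover the sample space. Hence

$$P_{n,h_j}\{e_n(h_j)>ac\}+P_{n,h_{j+k}}\{e_n(h_{j+k})<-ac\}\ge\mathbf E_0[\Lambda_n(h_j)\wedge\Lambda_n(h_{j+k})]. \tag{6}$$

The minimum is a nonnegative continuous function of the two likelihood ratios. By Assumption A1, the lower limit of the right side is at least

$$\mathbf E[\Lambda(h_j)\wedge\Lambda(h_{j+k})]=2\Phi(-k/J).$$

To check this equality, let $d=\|h-h'\|>0$. Under the measure with density $\Lambda(h)$, the variable $\log\{\Lambda(h')/\Lambda(h)\}$ is $N(-d^2/2,d^2)$. Thus $\mathbf E[\Lambda(h)1\{\Lambda(h)<\Lambda(h')\}]=\Phi(-d/2)$, and the same holds with $h$ and $h'$ exchanged. Here $d=2k/J$.

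Now sum (6) over $j$. Each upper tail and each lower tail occurs at most once, so the left side of (4) is at least $2(1-k/J^2)\Phi(-k/J)\ge\psi_J(c)$.

Integrating (4) against $a^\alpha\alpha c^{\alpha-1}dc$ and applying Fatou's lemma gives (5). Finally, $\psi_J(c)\uparrow P\{|\xi|>c\}$, so $B_J\uparrow\mathbf E|\xi|^\alpha$. ■

**Lemma A2:** *For $t\ge0$, let $\varphi(t)=\mathbf E(W^2+t^2)^{\alpha/2}-t^\alpha$. Then for $|s|\le t$,*

$$\mathbf E|W-s|^\alpha-t^\alpha\le\varphi(t)\le\varphi(0)=\mathbf E|W|^\alpha.$$

*If $\alpha<2$ and $\sigma>0$, then $\varphi$ is strictly decreasing.*

**Proof:** By symmetry of $W$ and concavity of $x\mapsto x^{\alpha/2}$,

$$\mathbf E|W-s|^\alpha=\tfrac12\mathbf E\big[|W-s|^\alpha+|W+s|^\alpha\big]\le\mathbf E(W^2+s^2)^{\alpha/2}\le\mathbf E(W^2+t^2)^{\alpha/2}.$$

Concavity also makes the increment $(W^2+x)^{\alpha/2}-x^{\alpha/2}$ nonincreasing in $x\ge0$. The increment is strictly decreasing when $\alpha<2$ and $W\ne0$. ■

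**Proof of Theorem 1:** Write $R=\liminf_n\mathcal R_n(\hat d)$. Regret is nonnegative, so we may assume that $\sigma>0$. Since $H$ is dense in $\bar H$, unit vectors $g\in H$ give values of $a=\langle m^*,g\rangle$ arbitrarily close to $\sigma$. Since $t^*\ne0$, there is $u\in H$ with $\langle t^*,u\rangle=1$. By (3), $t(h_0)$ takes every real value as $h_0$ runs through the multiples of $u$.

(a) Given $g$ and $J$, choose $h_0$ with $t(h_0)$ so large that $t(h_j)>0$ for all $j\le J^2$. Then (2) applies at every $h_j$ for large $n$, and (5) gives $R\ge a^2B_J$. Let $J\to\infty$ and $a\to\sigma$.

(b) Here $\langle t^*,m^*\rangle=0$. If $g'\in H$ tends to $m^*$, then $g'-\langle t^*,g'\rangle u$ lies in $H$, is orthogonal to $t^*$, and also tends to $m^*$. After normalizing, we may therefore take $g$ orthogonal to $t^*$ with $a$ arbitrarily close to $\sigma$.

Given $\tau>0$, choose $h_0$ with $t(h_0)=\tau$. Then $t(h_j)=\tau$ for all $j$, so (1) and (5) give $R\ge a^\alpha B_J-\tau^\alpha$. Let $\tau\downarrow0$, $J\to\infty$ and $a\to\sigma$.

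(c) Use the grid from (a). Each $e_n(h_j)$ has limit distribution $Q$, so (4) and the portmanteau theorem give $Q\{x:|x|\ge ac\}\ge\psi_J(c)$. Integrating gives $\int|x|^\alpha dQ\ge a^\alpha B_J$, and hence $\int|x|^\alpha dQ\ge\mathbf E|W|^\alpha$. Now apply (1) at an $h$ with $t(h)=\tau>0$:

$$R\ge\liminf_n\mathbf E_h|e_n(h)|^\alpha-\tau^\alpha\ge\int|x|^\alpha dQ-\tau^\alpha .$$

Let $\tau\downarrow0$. ■

**Proof of Theorem 2:** Let $\bar R$ be the upper limit in question, and assume that $\bar R>0$, since otherwise there is nothing to prove. Along a subsequence, choose $h_n$ and $|s_n|\le\tau_n\equiv t_n(h_n)$ such that

$$\mathbf E_{h_n}\big[|e_n(h_n)-s_n|^\alpha\wedge M\big]-(\tau_n^\alpha\wedge M)\to\bar R .$$

Because $\bar R>0$, eventually $\tau_n^\alpha<M$. Along a further subsequence, $(s_n,\tau_n)\to(s,t)$ with $|s|\le t$. Assumption 2 is uniform in $h$, so $e_n(h_n)\rightsquigarrow W$ under $P_{n,h_n}$. The truncated loss is bounded and continuous. Hence, by Lemma A2,

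$$\bar R=\mathbf E\big[|W-s|^\alpha\wedge M\big]-t^\alpha\le\mathbf E|W|^\alpha .\qquad■$$

**Proof of Theorem 3:** Since $\kappa\ne0$, both $W$ and $V$ have positive variance. In Example 2, at scaled half-length $t$, the error of $\hat d_\eta$ is distributed as $W-\eta f(t+V)$. By convexity, the risk is largest at an endpoint. Thus $\mathcal R_n(\hat d_\eta)$ equals

$$G_\eta\equiv\sup_{t\ge0}\max_\pm\big\{\mathbf EL\big(W-\eta f(t+V)\pm t\big)-t^\alpha\big\}.$$

Let $L'(x)=\alpha|x|^{\alpha-1}\operatorname{sgn}(x)$, with $L'(0)=0$. Convexity gives $L(x-y)\le L(x)-yL'(x-y)$. Together with Lemma A2, this yields

$$\mathbf EL\big(W-\eta f(t+V)\pm t\big)-t^\alpha\le\varphi(t)-\eta D_\pm(t,\eta), \tag{7}$$

where

$$D_\pm(t,\eta)=\mathbf E\big[f(t+V)\,L'\big(W-\eta f(t+V)\pm t\big)\big].$$

We need three facts about $D_\pm$ on $[0,\infty)\times[0,1]$.

First, it is bounded. Both $|f(v)|$ and $|vf(v)|$ are at most $|\kappa|$, so $t|f(t+V)|\le|\kappa|(1+|V|)$. Also $|L'(x)|\le2(1+|x|)$. The integrand is therefore dominated by $2|\kappa|(2+|\kappa|+|W|+|V|)$, and $|D_\pm|\le C$ for a finite constant $C$.

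Second, $W\ne0$ almost surely and $L'$ is continuous away from zero. By dominated convergence, $D_\pm(t,\eta)\to D_0\equiv\mathbf E[f(V)L'(W)]$ as $(t,\eta)\to(0,0)$.

Third, $D_0>0$. Write $W=\beta V+S$, where $\beta=\kappa/\operatorname{Var}(V)$ and $S$ is a centered normal variable, possibly zero, independent of $V$. The function

$$\ell(x)\equiv\mathbf EL'(x+S)=\tfrac12\mathbf E[L'(S+x)-L'(S-x)]$$

is odd. For $x>0$, the last integrand is nonnegative, and it is positive on the event $\{|S|<x\}$, which has positive probability. So $\ell(x)$ has the sign of $x$. Both $f(V)$ and $\ell(\beta V)$ then have the sign of $\kappa V$, and $D_0=\mathbf E[f(V)\ell(\beta V)]>0$.

Choose $\delta\in(0,1]$ such that $D_\pm\ge D_0/2$ on $[0,\delta]^2$. Apply (7) separately for $t\le\delta$ and $t>\delta$. For $0<\eta\le\delta$, this gives

$$G_\eta\le\max\{\varphi(0)-\eta D_0/2,\ \varphi(\delta)+C\eta\}.$$

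By Lemma A2, $\varphi(\delta)<\varphi(0)=\mathbf E|W|^\alpha$. Hence $G_\eta<\mathbf E|W|^\alpha$ for all small $\eta>0$, which proves (i).

For (ii), note that $G_\eta\ge0$. If the upper limit is positive, choose $h_n$ and $(s_n,\tau_n)\to(s,t)$ as in the proof of Theorem 2. By Assumption 2 and the continuity of $f$, the error of $\hat d_\eta$ under $P_{n,h_n}$ converges in distribution to $W-\eta f(t+V)$. The upper limit therefore equals

$$\mathbf E\big[|W-\eta f(t+V)-s|^\alpha\wedge M\big]-t^\alpha\le G_\eta .\qquad■$$
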